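# Estimating first-order Sobol' indices from two Latin hypercubes: exact asymptotic minimax risk and optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two replicated Latin hypercubes of size $n$ suffice to estimate all $d$ first-order Sobol' indices of a model, with no smoothness assumption. We determine how much this method can be improved with two samples. We consider models of bounded kurtosis and the squared Euclidean loss, and we let first $n$ and then $d$ tend to infinity. The replicated estimator, projected onto the simplex, then has worst-case risk $d/n$. Suppose that for each $k$ the ANOVA terms of order at most $k$ carry a share at least $\nu_1+\dots+\nu_k$ of the variance, where $\sum_k\nu_k<1$, and put $\varphi(p)=\sum_k\nu_kp^k$. We prove that the minimax risk, over all estimators and all non-sequential designs of $2n$ points that use no value of an input more than twice, is asymptotically
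$$\frac dn\,\min_{0\le p<1}\frac{(1-\varphi(p)^2)^2}{(1-p)(1+\varphi(p)^2)}.$$
When the minimum is below one, it is attained by a second hypercube that differs from the first by random transpositions in each column. If one only knows that the additive share is at least $a$, the replicated method is optimal exactly when $a\le(6\sqrt3-9)^{-1/2}\approx0.847$. We also find the asymptotic minimax risk on the replicated design itself when a few inputs are known to be influential. It is given by the Green function of a random walk on a tree.

## 1 Introduction and notation

Sobol' indices measure the share of the variance of a model output that is due to each input. Their classical Monte Carlo estimation, see Sobol' (1993) and Saltelli (2002), takes one additional sample per input. The replicated designs of McKay (1995) remove this dependence on the dimension. Mara and Joseph (2008) observed that two such designs give all the first-order indices, and Tissot and Prieur (2012, 2015) developed the asymptotic theory for two replicated Latin hypercubes. Single-sample methods also exist, see Gamboa et al. (2022) and Da Veiga et al. (2023), but their rates rest on regularity assumptions, whereas replication needs only moments.

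The method involves two choices. The second hypercube is a uniformly random rearrangement of each column of the first, and each index is estimated by a correlation coefficient. We compute what can be gained by changing the estimator, and what can be gained by changing the design as well.

Let $d\ge2$ and $[d]=\{1,\dots,d\}$, and let $X$ be uniform on $[0,1]^d$. A model $f$ with mean $\mu$ and variance $\sigma^2>0$ has an ANOVA decomposition $f=\sum_{u\subseteq[d]}f_u$, see Hoeffding (1948). We write
$$S_u=\operatorname{Var}[f_u(X_u)]/\sigma^2\quad(u\ne\emptyset),\qquad S=(S_1,\dots,S_d).$$
Throughout, $K>3$ is fixed and every model satisfies $\mathbb E(f(X)-\mu)^4\le K\sigma^4$. We study two classes of models.

* Let $\nu_k\ge0$ with $\sum_{k\ge1}\nu_k<1$, and let $\varphi(p)=\sum_{k\ge1}\nu_kp^k$. The class $\mathcal F(\varphi)$ is defined by
$$\sum_{1\le|u|\le k}S_u\ge\nu_1+\dots+\nu_k\qquad\text{for all }k\ge1.$$
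This is a bound on the dimension distribution of Owen (2003). The choice $\varphi(p)=0.99\,p^k$ gives the models of effective dimension at most $k$ in the superposition sense of Caflisch et al. (1997).
* Let $s=(s_1,\dots,s_m)$ with $m\ge0$, $s_k\ge0$ and $\sum_ks_k<1$. For $d>m$, the class $\mathcal G(s)$ is defined by $S_k\ge s_k$ for $k\le m$.

Section 2 defines the designs and the risk, and reviews earlier work. Section 3 gives the asymptotic minimax risk on the replicated design. Section 4 contains the main result, which optimizes over the design too. Section 5 evaluates the constants and Section 6 concludes. The lemmas are proved in two appendices.

## 2 Review of two-sample methods

### 2.1 Notation and definitions

In a Latin hypercube $(X^j)_{j\le n}$, see McKay et al. (1979), each column contains one uniform point from each of the $n$ strata $[(k-1)/n,k/n)$, in uniformly random order. All these choices are independent.

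**Definition 1.** Let $(X^j)_j$ be a Latin hypercube. Let $\pi_1,\dots,\pi_d$ be independent random permutations, independent of it, and put $X_i'^j=X_i^{\pi_i(j)}$. Then $(X'^j)_j$ is also a Latin hypercube. When the $\pi_i$ are uniform, the pair is the *replicated design*.

**Definition 2.** A *two-sample design* of size $n$ is a random family of $2n$ points of $[0,1]^d$, called runs, in which no value of a coordinate occurs more than twice. It is drawn before $f$ is evaluated.

Any two Latin hypercubes form a two-sample design, however they depend on each other. An estimator is any measurable function of the design and the outputs. For a class $\mathcal H$, let
$$\mathcal R_{n,d}(\mathcal H)=\inf_{\text{design}}\ \inf_{\widehat S}\ \sup_{f\in\mathcal H}\mathbb E\|\widehat S-S\|^2,$$
where the design ranges over two-sample designs. Let $\mathcal R^{\rm RLH}_{n,d}(\mathcal H)$ be the same quantity with the replicated design imposed. We write $r_{n,d}\lesssim c\,d/n$ if
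$$\limsup_{d\to\infty}\,\limsup_{n\to\infty}\ \frac nd\,r_{n,d}\le c.$$
The relation $\gtrsim$ is defined with lower limits, and $\simeq$ means that both hold.

Each estimator we construct comes from a vector $T=(T_1,\dots,T_d)$ of quadratic forms in the outputs. We standardize the $2n$ outputs by their empirical mean and variance, evaluate $T$, and project onto the simplex $\{x\ge0:\sum_ix_i\le1\}$. The estimate is $0$ if the empirical variance vanishes. With $Y_j=f(X^j)$ and $Y'_j=f(X'^j)$, the forms
$$T_i=\frac1n\sum_{j=1}^nY'_jY_{\pi_i(j)}\tag{1}$$
give, up to the projection, the symmetric estimator of Tissot and Prieur (2012).

The lower bounds use the following matrices. Let $A(v,w)\subseteq[d]$ be the set of coordinates on which runs $v$ and $w$ agree. For fixed $v$, the sets $A(v,w)$, $w\ne v$, are disjoint. For a probability vector $\theta=(\theta_u)_{u\neq\emptyset}$, put
$$c_\theta(A)=\sum_{\emptyset\ne u\subseteq A}\theta_u,\qquad \Sigma_\theta=\big(c_\theta(A(v,w))\big)_{v,w},\qquad L_i=\big(\mathbf 1\{A(v,w)=\{i\}\}\big)_{v,w}.\tag{2}$$
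Two identical runs share no coordinate with any other run, and we omit both from these matrices.

### 2.2 Earlier results

Janon et al. (2014) and Klein et al. (2024) prove asymptotic efficiency for one index estimated from independent pick-freeze pairs. This does not cover the replicated design, where the same outputs are paired in $d$ different ways. Gilquin et al. (2019) exploit several pairings in replicated arrays of strength two. Owen (2013), Azzini et al. (2020) and Damblin and Ghione (2021) reduce the variance for small indices, using additional samples for the inputs concerned. We know of no earlier minimax lower bound for the replicated design, or over all pairs of Latin hypercubes.

## 3 Optimal estimation on the replicated design

### 3.1 Notation and definitions

Fix $s=(s_1,\dots,s_m)$. Let $\mathbb T$ be the group generated by $a_1,\dots,a_m$ with the only relations $a_k^2=1$. Its Cayley graph is a tree, and $|g|$ denotes word length. On $\ell^2(\mathbb T)$, put $(\lambda_kb)(g)=b(ga_k)$ and $P=\sum_ks_k\lambda_k$. With $\delta$ the indicator of the identity, define
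$$G_g=\sum_{t\ge0}(P^t\delta)(g),\qquad G(s)=G_1.$$
Thus $G(s)$ is the expected number of visits to its starting point of a walk that takes step $a_k$ with probability $s_k$ and otherwise stops. See Woess (2000) for these walks.

Let $\beta(g)=(-1)^{|g|}G_g/G(s)$, and let $\beta_\ell$ be its restriction to $|g|\le\ell$. Since the tree is bipartite, $\beta=(I+P)^{-1}\delta/G(s)$. Hence
$$\gamma_\ell:=\langle\beta_\ell,(I+P)\beta_\ell\rangle\longrightarrow1/G(s)\qquad(\ell\to\infty).$$

In the replicated design, each run $v$ shares its $k$-th coordinate with exactly one other run, denoted $va_k$. This defines $vg$ for all $g\in\mathbb T$. Writing $Y_v$ for the output of run $v$, put
$$R_v=\sum_{|g|\le\ell}\beta(g)Y_{vg},\qquad T_i=\frac1n\sum_{\{v,w\}}R_vR_w\quad(i>m),\tag{3}$$
where the last sum is over the $n$ pairs that share coordinate $i$. For $i\le m$ we keep (1). The variable $R_v$ is the residual left after predicting $Y_v$ from the runs linked to it through the influential inputs.

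### 3.2 Minimax risk

**Proposition 1.**

(i) $\mathcal R^{\rm RLH}_{n,d}(\mathcal G(s))\gtrsim G(s)^{-2}\,d/n$.

(ii) The estimator defined by (3) has maximal risk $\lesssim\gamma_\ell^2\,d/n$ over $\mathcal G(s)$. Hence $\mathcal R^{\rm RLH}_{n,d}(\mathcal G(s))\simeq G(s)^{-2}\,d/n$.

(iii) For every $\varphi$ as in Section 1, $\mathcal R^{\rm RLH}_{n,d}(\mathcal F(\varphi))\simeq d/n$, and the estimator defined by (1) attains this risk.

*Proof.* (i) We apply Lemma 1 with $\theta_{\{k\}}=s_k$ for $k\le m$ and $\theta_{[d]}=1-\sum_ks_k$. Let $A_k$ be the adjacency matrix of the matching of the runs by coordinate $k$. Then $\Sigma_\theta=I+\sum_{k\le m}s_kA_k$. Pairs of identical runs can be restored in this formula without changing the traces below, since they form invariant blocks on which $L_i$ vanishes.

For $i>m$ we claim that
$$\frac1{2n}\mathbb E\operatorname{tr}(\Sigma_\theta^{-1}L_i\Sigma_\theta^{-1}L_i)\longrightarrow G(s)^2.$$
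The matrix $A_i-L_i$ has $O(1)$ non-zero entries on average, so $L_i$ may be replaced by $A_i$. Expand both inverses in Neumann series, which converge uniformly in $n$.

A word in the $A_k$ has normalized trace $1$ if it reduces to the empty word under $A_k^2=I$. Otherwise its expected normalized trace tends to $0$, because the union of the matchings has $O(1)$ short cycles on average (Appendix B.1). This is the usual asymptotic freeness of random permutations, compare Nica (1993). If $g,g'$ are words in the first $m$ letters, then $ga_ig'a_i$ reduces to the empty word exactly when both $g$ and $g'$ do. Such words have even length, so all signs are positive and the claim follows.

The $m$ remaining normalized traces are at most $(1-\sum_ks_k)^{-2}$. They vanish from the average over $i$ as $d\to\infty$.

(ii) We use Lemma 5 and the notation of Appendix B.1. Let $v$ be an endpoint of a good edge. The runs $vg$, $|g|\le\ell$, are then distinct. Among them, $vg$ and $vga_k$ agree exactly on coordinate $k$, and other pairs agree nowhere. Therefore
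$$\Omega_v=\|\beta_\ell\|^2+\sum_{k\le m}S_k\langle\beta_\ell,\lambda_k\beta_\ell\rangle\le\gamma_\ell.$$
The inequality holds because $S_k\ge s_k$ and the alternating signs of $\beta$ make each inner product non-positive. Lemma 5 gives $n\mathbb E\|T-S\|^2\le d\gamma_\ell^2+C\sqrt d+o(1)$, and Lemma 6 transfers the bound to the estimator. Letting $\ell\to\infty$ gives the second assertion.

(iii) The upper bound is (ii) with $m=0$. For the lower bound, put $a=\varphi(1)$ and $s=(a/m,\dots,a/m)$, so that $\mathcal G(s)\subseteq\mathcal F(\varphi)$. The last step of a returning walk is determined by the previous ones, so $G(s)\le1+m^{-1}\sum_{t\ge1}a^t$. Apply (i) and let $m\to\infty$. ∎

## 4 Optimal two-sample designs

By Proposition 1(iii), knowing that interactions have low order does not reduce the minimax risk on the replicated design. It can do so on other designs.

### 4.1 Notation and definitions

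Let
$$\psi(q)=\frac{(1-q^2)^2}{1+q^2},\qquad V(\varphi)=\min_{0\le p<1}\frac{\psi(\varphi(p))}{1-p}.$$
The function $\psi$ decreases on $[0,1]$. Since $\varphi(0)=0$ and $\varphi(1)<1$, the minimum is attained and $0<V(\varphi)\le1$.

**Definition 3.** For $0<p<1$, the *swap design* is the pair of Definition 1 in which each $\pi_i$ is uniform among the products of $M=\lfloor(1-p)n/2\rfloor$ disjoint transpositions.

Rows $X^j$ and $X'^j$ thus agree on about a fraction $p$ of their coordinates. Given a tuning parameter $\rho$, put
$$U_j=\frac{Y_j+Y'_j}{\sqrt2},\qquad W_j=\frac{Y_j-Y'_j}{\sqrt2},\qquad\alpha=\frac{(1-\rho)^2}{2(1+\rho^2)},$$
$$T_i=\frac1M\sum_{\{j,l\}}\big(\alpha\,U_jU_l-(1-\alpha)\,W_jW_l\big),\tag{4}$$
where the sum is over the transpositions of $\pi_i$.

Products of two differences are used for one input at a time by Owen (2013) and Azzini et al. (2020). Random sets of inputs are frozen by De Castro and Janon (2015). Here the same $n$ differences serve all the inputs.

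### 4.2 Minimax risk

**Proposition 2.** Let $\varepsilon=1-\varphi(1)>0$.

(i) For every $d\ge2$,
$$\liminf_{n\to\infty}\ \frac nd\,\mathcal R_{n,d}(\mathcal F(\varphi))\ge\Big(V(\varphi)^{-1/2}+\varepsilon^{-2}d^{-1/2}\Big)^{-2}.$$

(ii) Let $1/3\le\rho\le p<1$. On the swap design, the estimator defined by (4) has maximal risk $\lesssim\frac{\psi(\rho)}{1-p}\,d/n$ over the models with $\sum_uS_up^{|u|}\ge\rho$.

(iii) $\mathcal R_{n,d}(\mathcal F(\varphi))\simeq V(\varphi)\,d/n$. This risk is attained by the replicated method if $V(\varphi)=1$, and by a swap design if $V(\varphi)<1$.

*Proof.* (i) We apply Lemma 1 with $\theta_u=\nu_{|u|}/\binom d{|u|}$ for $|u|<d$ and the remaining mass, at least $\varepsilon$, on $[d]$. For $A\ne[d]$,
$$c_\theta(A)=\sum_{k<d}\nu_k\binom{|A|}k\Big/\binom dk\le\varphi(|A|/d).$$
Fix any realization of any two-sample design. Let $N\le2n$ be the order of $\Sigma=\Sigma_\theta$, and write $V=V(\varphi)$.

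Let $Z_i$ be the set of runs matched by $L_i$, and let $D_v=|\{i:v\in Z_i\}|/d$. Denoting partners under $L_i$ by primes, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(\Sigma^{-1}L_i\Sigma^{-1}L_i)=\sum_{v,w\in Z_i}(\Sigma^{-1})_{vw}(\Sigma^{-1})_{v'w'}\le\sum_{v,w\in Z_i}(\Sigma^{-1})_{vw}^2.$$
Consequently
$$\frac1d\sum_i\operatorname{tr}(\Sigma^{-1}L_i\Sigma^{-1}L_i)\le\sum_{v,w}(\Sigma^{-1})_{vw}^2\min(D_v,D_w).\tag{5}$$

Write $\Sigma=I+Q+\frac{\nu_1}d\sum_iL_i$, where $Q$ collects the off-diagonal entries with $|A(v,w)|\ge2$. For fixed $v$, these sets are disjoint and cover at most $(1-D_v)d$ coordinates. The function $\varphi$ is non-decreasing and superadditive, so the row sums of $Q$ satisfy
$$q_v\le\varphi(1-D_v)\le\min(1-D_v,\,1-\varepsilon).$$
The definition of $V$, with $p=1-D_v$, gives $VD_v\le\psi(q_v)$; this is trivial if $D_v=0$. Also $VD_v\le1-q_v$. Thus
$$D_v\le\omega(q_v)/V,\qquad\text{where }\omega(q)=\min(\psi(q),1-q).$$
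By the Neumann series, the entries of $(I+Q)^{-1}$ are bounded in absolute value by those of $(I-Q)^{-1}$. Lemma 2 therefore yields
$$\sum_{v,w}\big((I+Q)^{-1}\big)_{vw}^2\min(D_v,D_w)\le N/V.$$

Finally, each row of $\Sigma-(I+Q)$ has at most $d$ non-zero entries, each at most $1/d$. Both $\Sigma^{-1}$ and $(I+Q)^{-1}$ have operator norm at most $1/\varepsilon$. Their difference thus has Frobenius norm at most $\varepsilon^{-2}\sqrt{N/d}$. By the triangle inequality, (5) is at most $2n(V^{-1/2}+\varepsilon^{-2}d^{-1/2})^2$, and Lemma 1 gives (i).

(ii) We use Lemma 5. Let $F_j=\{k:\pi_k(j)=j\}$ and $c_j=\sum_{\emptyset\ne u\subseteq F_j}S_u$. Then $\Omega_j=\operatorname{diag}(1+c_j,1-c_j)$, and
$$\operatorname{tr}(\Lambda\Omega_j\Lambda\Omega_l)=\alpha^2(1+c_j)(1+c_l)+(1-\alpha)^2(1-c_j)(1-c_l).$$
This is non-negative, so we may sum it over all edges rather than the good ones.

Given that $\{j,l\}$ is a transposition of $\pi_i$, the sets $F_j,F_l$ converge in law to independent subsets of $[d]\setminus\{i\}$, each containing every element independently with probability $p$. The expected trace therefore tends, uniformly in $f$, to $\Phi(\rho_i)$, where
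$$\Phi(x)=\alpha^2(1+x)^2+(1-\alpha)^2(1-x)^2,\qquad\rho_i=\sum_{u\not\ni i}S_up^{|u|}.$$
Put $\rho_f=\sum_uS_up^{|u|}\in[\rho,1]$. Since $\sum_i(\rho_f-\rho_i)=\sum_u|u|S_up^{|u|}\le1/(1-p)$, we have $\sum_i\Phi(\rho_i)\le d\,\Phi(\rho_f)+C$.

A direct calculation gives $\Phi(\rho)=\psi(\rho)/2$ and
$$\frac{\Phi(1)}{\Phi(\rho)}=\frac{2(1-\rho)^2}{(1+\rho)^2(1+\rho^2)}\le1\qquad\text{for }\rho\ge1/3.$$
By convexity, $\Phi(\rho_f)\le\psi(\rho)/2$. As $n/M\to2/(1-p)$, Lemma 5 gives
$$n\,\mathbb E\|T-S\|^2\le\frac{\psi(\rho)}{1-p}\,d+C\sqrt d+o(1),$$
and Lemma 6 completes the proof of (ii).

(iii) The lower bound follows from (i). If $V(\varphi)=1$, the upper bound is Proposition 1(iii). Otherwise, let $p$ be a minimizer and $\rho=\varphi(p)$. Then $\psi(\rho)<1-p\le1-\rho$, which forces $\rho>\sqrt2-1>1/3$. For $f\in\mathcal F(\varphi)$, summation by parts gives
$$\sum_uS_up^{|u|}=\sum_{k\ge1}(p^k-p^{k+1})\sum_{1\le|u|\le k}S_u\ge\varphi(p).$$
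Hence (ii) applies and gives the constant $V(\varphi)$. ∎

**Remark 1.** If the mean dimension $\sum_u|u|S_u$ is at most a constant $\bar k$, Jensen's inequality allows $\rho=p^{\bar k}$ in (ii) for $p$ near $1$. Since $\psi(p^{\bar k})/(1-p)\to0$ as $p\to1$, the minimax constant for these models is $0$.

**Remark 2.** The prior information only tunes the procedures. By Lemmas 5 and 6, the estimators defined by (3) and (4) have risk $\lesssim C\,d/n$ over all models satisfying the kurtosis bound, even if the assumed class is wrong.

**Remark 3.** The hard models in the lower bounds are step functions on a grid that depends on $n$ and on the law of the design. The bounds concern guarantees without smoothness. They do not restrict the asymptotic variance at a fixed smooth model.

## 5 Numerical illustrations

The values below are evaluations of the formulas, not simulations.

### 5.1 Models of low effective dimension

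Suppose one only knows that $\sum_iS_i\ge a$ with $0<a<1$, so that $\varphi(p)=ap$. Then $V(\varphi)=1$ if and only if $\psi(q)\ge1-q/a$ for all $q\in(0,1)$, that is,
$$a\le\frac{1+q^2}{q(3-q^2)}\qquad\text{for all }q\in(0,1).$$
The right-hand side is smallest at $q^2=2\sqrt3-3$. The replicated method is therefore asymptotically minimax among two-sample methods exactly when
$$a\le(6\sqrt3-9)^{-1/2}=0.8474\ldots$$

Table 1 gives $V(\varphi)$ for $\varphi(p)=ap^k$. At effective dimension two, the swap design divides the risk by about six, and no two-sample design does better.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $a=0.90$ | 0.71 | 1 | 1 |
| $a=0.95$ | 0.38 | 0.75 | 1 |
| $a=0.99$ | 0.08 | 0.16 | 0.24 |

*Table 1: Minimax risk relative to the replicated method, when terms of order at most $k$ carry a share at least $a$ of the variance.*

### 5.2 Models with dominant inputs

For $m=1$, $G(s)^{-2}=(1-s_1^2)^2$. For $m=2$ the tree is a line, and Fourier analysis gives
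$$G(s)=\frac1{2\pi}\int_0^{2\pi}\frac{dt}{1-|s_1+s_2e^{\mathrm it}|^2},\qquad G(s)^{-2}=\big(1-(s_1+s_2)^2\big)\big(1-(s_1-s_2)^2\big).$$
Consider high-dimensional models with two inputs as influential as those of the Ishigami function, so that $s=(0.3139,0.4424)$. The best estimator then multiplies the risk of the replicated method by $0.42$, using the same runs.

## 6 Conclusion

For bounded kurtosis, and with $n\to\infty$ followed by $d\to\infty$, the method of Tissot and Prieur is minimax among two-sample methods on $\mathcal F(\varphi)$ exactly when $V(\varphi)=1$. Otherwise the design has to change, and random transpositions give the whole possible gain. Our lower bounds do not cover sequential designs or designs that use a value more than twice. We also leave open the exact risk when $d$ grows with $n$.

## A Lemmas for the lower bounds

### A.1 Reduction to a Gaussian model

We use the van Trees inequality, see Gill and Levit (1995). In a regular model with scalar parameter $t$, Fisher information $I(t)$ and prior density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, every estimator has Bayes quadratic risk at least $(\mathbb EI(t)+\pi^2/h^2)^{-1}$.

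**Lemma 1.** Let $\mathcal H$ be $\mathcal F(\varphi)$ or $\mathcal G(s)$. Let $\theta$ be a probability vector with $\theta_{[d]}>0$ that satisfies the inequalities imposed on $(S_u)$ by $\mathcal H$. Suppose that a sequence of two-sample designs satisfies
$$\frac1{2nd}\sum_{i=1}^d\mathbb E\operatorname{tr}(\Sigma_\theta^{-1}L_i\Sigma_\theta^{-1}L_i)\le\iota+o(1).$$
Then any estimators satisfy $\liminf_nn\sup_{f\in\mathcal H}\mathbb E\|\widehat S-S\|^2\ge d/\iota$.

*Proof.* After projection onto the simplex, the loss is at most $2$. Let $\Theta$ be the set of positive probability vectors that satisfy the inequalities strictly. It is non-empty, convex and relatively open, and its closure contains $\theta$.

*Step 1.* For $\eta\in\Theta$ and an integer $r$, let
$$f^{(r)}(x)=\sum_{u\ne\emptyset}\sqrt{\eta_u}\ \zeta_u(\lfloor rx_u\rfloor),$$
where all the values $\zeta_u(\cdot)$ are independent standard normal variables. Values of $f^{(r)}$ at points that share no cell in any coordinate are independent. Hence the integrals
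$$\int(f^{(r)})^k\quad(k\le4),\qquad\iint f^{(r)}(x)f^{(r)}(x_u,x'_{u^c})\,dx\,dx'$$
have variance $O(1/r)$. Their means tend to the standard normal moments and to $c_\eta(u)$, respectively. So, in probability, the kurtosis of $f^{(r)}$ tends to $3<K$ and, by Möbius inversion, $S_u(f^{(r)})\to\eta_u$. In particular, $f^{(r)}\in\mathcal H$ with probability tending to one.

Fix $n$ and let $r\to\infty$. With probability tending to one, distinct values of a coordinate in the design lie in distinct cells. Given such a design, the outputs are centered Gaussian with covariances $c_\eta(A(v,w))$. As the loss is bounded, the maximal risk over $\mathcal H$ is at least the risk of estimating $(\eta_{\{i\}})_i$ in this Gaussian model, for every $\eta\in\Theta$. The common output of two identical runs is standard normal and independent of the rest, so it carries no information.

*Step 2.* We have $\Sigma_\eta=\sum_u\eta_uJ_u$, where $J_u=(\mathbf 1\{u\subseteq A(v,w)\})_{v,w}$ has all-one blocks of size one or two, and $J_{[d]}=I$. Thus
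$$\Sigma_\eta\succeq\eta_{[d]}I,\qquad\|\Sigma_\eta-\Sigma_\theta\|\le2\sum_u|\eta_u-\theta_u|.$$
Given $\iota'>\iota$, the hypothesis therefore holds with $\iota'$, uniformly over a neighborhood of $\theta$ that does not depend on $n$.

Pick $\eta^*\in\Theta$ in this neighborhood and set
$$\eta(t)_u=\eta^*_u+(-1)^{|u|-1}\sum_{i\in u}t_i,\qquad t\in[-h,h]^d.$$
Then $c_{\eta(t)}(A)=c_{\eta^*}(A)+\sum_it_i\mathbf 1\{A=\{i\}\}$. For small $h$, the vector $\eta(t)$ remains in $\Theta$ and in the neighborhood. Moreover,
$$\eta(t)_{\{i\}}=\eta^*_{\{i\}}+t_i,\qquad\Sigma_{\eta(t)}=\Sigma_{\eta^*}+\sum_it_iL_i.$$
Given the design, the Fisher information for $t_i$ is $\frac12\operatorname{tr}(\Sigma_{\eta(t)}^{-1}L_i\Sigma_{\eta(t)}^{-1}L_i)$.

Give the $t_i$ independent priors as above. Apply the van Trees inequality to each $t_i$, conditionally on the design and the other parameters, and then Jensen's inequality. The total Bayes risk is at least $d/\big(n(\iota'+o(1))+\pi^2/h^2\big)$. Let $n\to\infty$ and then $\iota'\downarrow\iota$. ∎

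### A.2 An inequality for Green matrices

The next inequality is what singles out the swap design. It is an equality when $Q$ is $q$ times a perfect matching and $q\ge\sqrt2-1$.

**Lemma 2.** Let $Q$ be a symmetric non-negative $N\times N$ matrix with zero diagonal and row sums $q_v<1$. Let $H=(I-Q)^{-1}$ and $\omega(q)=\min(\psi(q),1-q)$. Then
$$\sum_{v,w}H_{vw}^2\min\big(\omega(q_v),\omega(q_w)\big)\le N.$$

*Proof.* We may assume $N\ge2$. Put $k_v=1-q_v$. The matrix $H$ is symmetric and non-negative, and $(I-Q)\mathbf 1=(k_v)_v$ gives
$$\sum_wH_{vw}k_w=1.\tag{6}$$
Fix $v$, write $q=q_v$ and $k=k_v$, and set
$$a_w=kH_{vw},\qquad b_w=k_wH_{vw},\qquad t_w=H_{vw}^2\min\big(\omega(q),\omega(q_w)\big).$$
We show that $\sum_wt_w\le\sum_wa_w$. Summing over $v$ and using (6) and symmetry then proves the lemma.

Let $\chi(q)=\psi(q)/(1-q)^2=(1+q)^2/(1+q^2)$. On $[0,1]$ this function is concave and at most $2$, and
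$$0\le\chi'(q)=\frac{2(1-q^2)}{(1+q^2)^2}\le2.$$
Let $w^*$ maximize $a_w$ over $w\ne v$, and put $m=a_v$ and $s=a_{w^*}$. The identity $H=I+QH$ shows that column $v$ of $H$ attains its maximum on the diagonal, and that $H_{vv}\le1+qH_{vw^*}$. Hence
$$0\le s\le m\le1-q+qs.\tag{7}$$
For $w\ne v$ we have $a_w\le m$, and $b_w\le1-m$ by (6). Therefore
$$t_w\le2\min(a_w,b_w)^2\le2a_w\min(m,1-m)\le a_w.$$
It remains to prove that $t_v+t_{w^*}\le m+s$.

*Case $m+s\le1$.* We have $t_v+t_{w^*}\le\kappa(m^2+s^2)$ with $\kappa=\min(\chi(q),1/(1-q))$. By (7), the point $(m,s)$ lies in the polygon with vertices
$$(0,0),\qquad(1-q,0),\qquad\Big(\frac1{1+q},\frac q{1+q}\Big),\qquad\Big(\frac12,\frac12\Big).$$
The convex function $\kappa(m^2+s^2)-m-s$ is non-positive at each vertex, hence on the polygon.

*Case $m+s>1$.* Put $x=1-m$ and $z=m+s-1=s-x>0$. Since $s\le m$, we have $x<1/2$. From $k_{w^*}=kb_{w^*}/s\le kx/s$ we get
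$$q_{w^*}\ge q':=1-kx/s=q+kz/s.$$
Since $\psi$ decreases, $\chi$ is concave and $x\le s$,
$$t_{w^*}\le(s/k)^2\psi(q')=\chi(q')x^2\le\chi(q)x^2+\chi'(q)kxz.$$
As $t_v\le\chi(q)(1-x)^2$, it suffices to show that
$$\chi(q)\big((1-x)^2+x^2\big)-1\le z\big(1-\chi'(q)kx\big).\tag{8}$$

The factor $1-\chi'(q)kx$ is non-negative, and the left-hand side is non-positive for $q/(1+q)\le x\le1/2$. So we may assume that $q>0$ and $x=yq/(1+q)$ with $0\le y<1$. The left-hand side of (8) then equals $2q(1-y)(1-qy)/(1+q^2)$. By (7), $z\ge1-y$. Also
$$\chi'(q)kx=\frac{2q(1-q)^2y}{(1+q^2)^2}\le\frac{2q(1-q)y}{1+q^2}.$$
Thus (8) follows from
$$2q(1-qy)+2q(1-q)y\le1+q^2.$$
This inequality is affine in $y$. It reads $2q\le1+q^2$ at $y=0$ and $4q(1-q)\le1+q^2$ at $y=1$, and both hold. ∎

## B Lemmas for the upper bounds

### B.1 Notation and definitions

The estimators are invariant under affine changes of $f$, so we assume $\mu=0$ and $\sigma=1$. Constants $C$ depend only on $K$ and on $p$ or $(s,\ell)$. The terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform in $f$ but may depend on $d$.

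We call the numbers $X_i^j$ *labels*, and $i$ their *color*. Each label is used by two runs. The symbols $\mathbb E_0$, $\operatorname{Var}_0$ and $\operatorname{Cov}_0$ refer to fixed permutations and independent uniform labels.

Both constructions are described by a multigraph with colored edges.

* **Replicated design.** The vertices are the runs. An edge $e$ of color $i$ joins two runs sharing coordinate $i$, and $\xi_e$ is the shared label. Let $R_z$ be as in (3), $B_z=\{zg:|g|\le\ell\}$, $\Lambda=1$, $M=n$ and $\mathcal I=\{m+1,\dots,d\}$.
* **Swap design.** Vertex $j$ holds the two runs $X^j,X'^j$. The edges $e$ of color $i$ are the transpositions of $\pi_i$, and $\xi_e$ is the pair of exchanged labels. Let $R_j=(U_j,W_j)^\top$, $B_j=\{j\}$, $\ell=0$, $\Lambda=\operatorname{diag}(\alpha,\alpha-1)$ and $\mathcal I=[d]$.

In both cases, two vertices share exactly the labels of the edges that join them. The vector $R_z$ depends only on the labels of $B_z$. For $i\in\mathcal I$,
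$$T_i=\frac1M\sum_{e\text{ of color }i}h_e,\qquad h_e=R_z^\top\Lambda R_{z'}\quad\text{for }e=\{z,z'\}.$$
Put $\Omega_z=\mathbb E_0[R_zR_z^\top]$.

An edge is *good* if the vertices within distance $3\ell+2$ of it induce a tree, and *bad* otherwise. Two parallel edges count as a cycle. Any $r$ prescribed colored edges are all present with probability $O(n^{-r})$, and a union of two cycles has at least as many edges as vertices. So the number of cycles of bounded length has second moment $O(1)$. Degrees are at most $d$, so the same holds for the number of bad edges.

### B.2 Preliminary results

The first lemma extends the covariance expansion of Stein (1987) to runs that share labels, uniformly in $f$. Compare Lemma 4 of Tissot and Prieur (2012).

**Lemma 3.** Fix the permutations. Let $F=\sum_tc_tF_t$, where each $F_t$ is a product of one or two outputs. Suppose that, for each run, the terms involving it satisfy $\sum|c_t|=O(1/n)$. Then, for every constant $c$,
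$$\big(\mathbb E(F-c)^2\big)^{1/2}\le\big(\mathbb E_0(F-c)^2\big)^{1/2}+O(1/n).$$

*Proof.* Let $h$ be a product of at most four outputs. For two distinct labels $a,b$ of the same color used by $h$, let $\mathcal C_{ab}$ be the event that they fall in the same stratum. The Latin hypercube law of the labels of $h$ is the independent law conditioned on no $\mathcal C_{ab}$ occurring.

Each $\mathcal C_{ab}$ has probability $1/n$, and an intersection of two or more has probability $O(n^{-2})$. Given any such intersection, each run is still uniform, so the conditional mean of $|h|$ is at most $K$. Inclusion–exclusion gives
$$\mathbb Eh=\mathbb E_0h-\frac1n\sum_{\{a,b\}}\big(\mathbb E_0[h\mid\mathcal C_{ab}]-\mathbb E_0h\big)+O(n^{-2}).\tag{9}$$
In particular, $\mathbb EF=\mathbb E_0F+O(1/n)$.

For a stratum $j$, let $g_{t,k}(j)$ be the sum of $\mathbb E_0[F_t\mid a\text{ lies in stratum }j]-\mathbb E_0F_t$ over the labels $a$ of color $k$ used by $F_t$. If $F_t$ and $F_{t'}$ share no label, then (9) gives
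$$\operatorname{Cov}(F_t,F_{t'})=\operatorname{Cov}_0(F_t,F_{t'})-\frac1n\sum_k\langle g_{t,k},g_{t',k}\rangle+O(n^{-2}),$$
where the inner product is the average over strata. If they share a label, the same formula holds with remainder $O(1/n)$, and such pairs have total weight $\sum|c_tc_{t'}|=O(1/n)$. Hence
$$\operatorname{Var}F=\operatorname{Var}_0F-\frac1n\sum_k\Big\|\sum_tc_tg_{t,k}\Big\|^2+O(n^{-2})\le\operatorname{Var}_0F+O(n^{-2}),$$
and the lemma follows. ∎

The second lemma is standard.

**Lemma 4.** Let $(g_z)$ be square integrable functions of independent variables, each variable being used by at most $b$ of them. Then $\sum_{z,y}|\operatorname{Cov}(g_z,g_y)|\le b\sum_z\operatorname{Var}g_z$.

*Proof.* In terms of ANOVA components, $|\operatorname{Cov}(g_z,g_y)|\le\sum_{u\ne\emptyset}\|g_{z,u}\|_2\|g_{y,u}\|_2$. For each $u$, at most $b$ of the components $g_{z,u}$ are non-zero. Sum over $z,y$ and apply the Cauchy–Schwarz inequality. ∎

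### B.3 Main results

**Lemma 5.** In both constructions,
$$n\,\mathbb E\|T-S\|^2\le\frac n{M^2}\,\mathbb E\sum_{e=\{z,z'\}}\operatorname{tr}(\Lambda\Omega_z\Lambda\Omega_{z'})+C\sqrt d+o(1),$$
where the sum is over the good edges with color in $\mathcal I$.

*Proof.* By Lemma 3 we may take the labels independent, at a cost $O(1/n)$ in the $L^2$ norm of $T_i-S_i$. Removing the terms $(h_e-S_i)/M$ of the bad edges has the same cost. The remaining sum will be shown to have norm $O(n^{-1/2})$, so both costs are absorbed in the $o(1)$ term. The colors outside $\mathcal I$ contribute at most $C$, by Lemma 4.

*Means.* Fix the permutations, and let $e=\{z,z'\}$ be a good edge of color $i\in\mathcal I$. The sets $B_z$ and $B_{z'}$ lie on opposite sides of $e$ in the tree around it. So $R_z$ and $R_{z'}$ are independent given $\xi_e$.

In the replicated design, both conditional means equal $f_i(\xi_e)$. In the swap design, with $\xi_e=(x,x')$, they are
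$$2^{-1/2}\big(f_i(x)+f_i(x'),\ \pm(f_i(x)-f_i(x'))\big)^\top,$$
with opposite signs. In both cases $\mathbb E_0h_e=S_i$, and the conditional means have $L^4$ norm at most $2\|f_i\|_4$.

*Covariances.* Let $e'=\{y,y'\}$ be another good edge of color $i$. If $B_y\cup B_{y'}$ shares no label with $B_z\cup B_{z'}$, then $h_e$ and $h_{e'}$ are independent. Otherwise $B_y\cup B_{y'}$ lies within distance $3\ell+2$ of $e$. It is connected without using $e$, so it lies on one side of $e$, say that of $z$.

Then $B_{z'}$ shares no label outside $\xi_e$ with the other three sets. Integrating out its other labels replaces $h_e$ in the covariance by
$$g_z=R_z^\top\Lambda\,\mathbb E_0[R_{z'}\mid\xi_e],$$
which depends only on the labels of $B_z$. The same argument at $e'$ gives $\operatorname{Cov}_0(h_e,h_{e'})=\operatorname{Cov}_0(g_z,g_y)$, after possibly exchanging $y$ and $y'$.

Each vertex lies on at most one edge of color $i$, and each label is used by at most $C$ of the $g_z$. By Lemma 4 and the Cauchy–Schwarz inequality,
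$$\sum_{e\ne e'}|\operatorname{Cov}_0(h_e,h_{e'})|\le C\sum_z\mathbb E_0g_z^2\le Cn\|f_i\|_4^2.$$
The map $f\mapsto(f_i)_i$ from $L^r$ to $\ell^r(L^r)$ has norm at most $1$ for $r=2$ and at most $2$ for $r=\infty$. Riesz–Thorin interpolation gives $\sum_i\|f_i\|_4^4\le4K$, whence $\sum_i\|f_i\|_4^2\le2\sqrt{Kd}$. Summed over all colors, the covariances are thus at most $Cn\sqrt d$.

*Variances.* Put $\Delta_z^e=\mathbb E_0[R_zR_z^\top\mid\xi_e]-\Omega_z$. Conditional independence gives
$$\mathbb E_0h_e^2=\operatorname{tr}(\Lambda\Omega_z\Lambda\Omega_{z'})+\mathbb E_0\operatorname{tr}(\Lambda\Delta_z^e\Lambda\Delta_{z'}^e).$$
The last term is at most $\frac12\mathbb E_0(\|\Delta_z^e\|_F^2+\|\Delta_{z'}^e\|_F^2)$. For fixed $z$, the variables $\xi_e$ of the edges $e\ni z$ are independent. Bessel's inequality therefore gives
$$\sum_{e\ni z}\mathbb E_0\|\Delta_z^e\|_F^2\le\mathbb E_0\|R_z\|^4\le C.$$
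These terms total at most $Cn$ over all edges of all colors. Multiplying the bounds by $n/M^2$ and averaging over the permutations proves the lemma. ∎

**Lemma 6.** In both constructions, suppose that $n\mathbb E\|T-S\|^2\le cd+C\sqrt d+o(1)$ uniformly over a class of standardized models. Then the associated estimator has maximal risk $\lesssim c\,d/n$ over this class.

*Proof.* Let $\bar Y$ and $\hat\sigma^2$ be the empirical mean and variance of the outputs, and let $\widehat T$ be $T$ evaluated at the outputs minus $\bar Y$. Then
$$\widehat T_i-T_i=\bar Y(N_i+c_i\bar Y),$$
where $|c_i|\le C$ and $N_i$ is linear in the outputs, with coefficients at most $C/n$ in absolute value. By Lemmas 3 and 4, each of $N_i$, $\bar Y$ and $(2n)^{-1}\sum_vY_v^2-1$ has second moment at most $(C+o(1))/n$.

Fix $0<\eta<1/2$. The event $\mathcal E=\{|\bar Y|\le\eta,\ |\hat\sigma^2-1|\le\eta\}$ fails with probability at most $(C+o(1))/(n\eta^2)$, and the loss never exceeds $2$. On $\mathcal E$, since projection reduces the distance to $S$ and $\|S\|\le1$,
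$$\|\widehat S-S\|\le\frac{\|T-S\|+\|\widehat T-T\|+|\hat\sigma^2-1|}{1-\eta}.$$
Using $|\bar Y|\le\eta$ in the last two terms, we obtain
$$\limsup_n\ \sup_f\ n\,\mathbb E\|\widehat S-S\|^2\le\frac{\big((cd+C\sqrt d)^{1/2}+C\eta\sqrt d+C\big)^2}{(1-\eta)^2}+\frac C{\eta^2}.$$
Divide by $d$, let $d\to\infty$, and then let $\eta\to0$. ∎
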